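# How Much of Craig's Simplex Can N(N−1) Pixels Certify? An Order-Optimal Helly-Type Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Craig's criterion estimates the $N$ endmembers of a hyperspectral scene by the vertices of the smallest simplex enclosing the pixels. The HyperCSI algorithm builds its estimate of this simplex from $N(N-1)$ selected pixels, however large the scene. We ask how much so few pixels can certify. If $m$ pixels are chosen as well as possible, how much smaller than Craig's simplex can their own smallest enclosing simplex be? Measuring size by the $(N-1)$th root of the volume, we prove that the worst-case ratio is $1+\sqrt{N/\ln(m/N)}$, up to absolute constant factors, whenever $m/N$ exceeds an absolute constant. The ratio is therefore of order $\sqrt{N/\ln N}$ for $N(N-1)$ pixels, against $N-1$ for $N$ pixels. The upper bound holds for every finite full-dimensional data set, with no purity, symmetry or statistical assumption. The lower bound holds even for some noiseless data on which Craig's criterion recovers the endmembers exactly.

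***Index Terms***— Hyperspectral unmixing, Craig's criterion, minimum-volume enclosing simplex, coreset, quantitative Helly theorem

## 1. INTRODUCTION

In linear hyperspectral unmixing, each pixel is a convex combination of $N$ unknown spectra, called endmembers. Craig [1] proposed to estimate them by the vertices of a data-enclosing simplex of least volume, and this can succeed without pure pixels [2]. Lin, Chi, Wang and Chan [3, 4] introduced the hyperplane-based Craig-simplex-identification (HyperCSI) algorithm, which orients the facets of its estimate using only $N(N-1)$ pixels. Their analysis concerns Dirichlet abundances, with $N$ fixed and the number of pixels tending to infinity.

This pixel budget raises a question about Craig's criterion itself. Any enclosing simplex bounds Craig's volume from above. Any subset of the pixels bounds it from below, through the subset's own smallest enclosing simplex. *How good a lower bound can $N(N-1)$ well-chosen pixels always provide?* In Helly's form: if every $m$ pixels fit in a simplex of unit volume, how large a simplex may be needed for all of them?

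Earlier work gives partial answers. We quote each loss as the $(N-1)$th root of a volume ratio.

- The $N$ pixels that span the largest simplex, as in Winter's criterion [5], lose a factor of at most $N-1$.
- A constant loss is achievable with exponentially many pixels [6, 7].
- For centrally symmetric data, Barvinok's polytope approximations [8] give a loss $O(\sqrt N)$ with polynomially many pixels. Mixture data are not symmetric, and Huang and Rudelson [9] showed that general bodies, dilated about their barycenters, need significantly more vertices than symmetric ones.
- Quantitative Helly theorems [10, 11, 12] control the volume of an intersection or, dually, of a convex hull. A hull of $m$ pixels can lose $\sqrt{N/\ln(m/N)}$, and passing from a hull to an enclosing simplex can lose a further $\sqrt N$ [13]. Chaining these worst-case bounds gives at best $N/\sqrt{\ln(m/N)}$.

We show that the true order is $1+\sqrt{N/\ln(m/N)}$ for all $m\ge C_0N$, where $C_0$ is an absolute constant. To our knowledge, no bound of order $\sqrt N$ was known for general data with a polynomial budget. For $m=N(N-1)$, our bound also gains a factor $\sqrt{\ln N}$ over the one that [8] gives for symmetric data.

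The pixels are selected with two known tools: $\ell_1$ sparsification [14, 15, 16], and multiplicative reweighting in the style of Clarkson [17]. The main new step is Proposition 1, which passes from simplices that nearly enclose each pixel on average to one that encloses every pixel. Its proof averages random affine functions in the spirit of Maurey's method [18], but chooses the weights by duality. The lower bound rests on a classical volume estimate [19, 20].

**Notation:** We write $d\triangleq N-1$ and $u_-\triangleq\max\{-u,0\}$. The symbols $\mathrm{conv}$, $\mathrm{vol}$, $\mathrm{dist}$ and $\|\cdot\|$ denote convex hull, volume, Euclidean distance and Euclidean norm. $G(v_1,\dots,v_r)$ is the $r$-dimensional volume of the parallelepiped spanned by $v_1,\dots,v_r$, and equals $1$ for the empty family. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

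## 2. SIGNAL MODEL AND PROBLEM STATEMENT

Let $N\ge3$. After dimension reduction [3], the data form a set $\mathcal X\subset\mathbb R^d$ of $L$ pixels. Our upper bound needs only the following assumption.

**(A1)** The affine hull of $\mathcal X$ is $\mathbb R^d$.

In particular, the pixels may be noisy. The lower bound will be proved within the noiseless mixing model.

**(A2)** Every pixel has the form $x=\sum_{i=1}^N s_i\alpha_i$. Here the endmembers $\alpha_i$ are affinely independent, and the abundance vector $s$ lies in $\mathcal T_e\triangleq\{s\in\mathbb R^N: s\succeq0,\ \mathbf 1^Ts=1\}$.

For $\mathcal Y\subseteq\mathcal X$, let $V(\mathcal Y)$ be the infimum of the volumes of $d$-dimensional simplices containing $\mathcal Y$. If $\mathcal Y$ is full-dimensional, the infimum is attained, and we call a minimizer a *Craig simplex* of $\mathcal Y$. Otherwise $V(\mathcal Y)=0$. For a budget $m\ge N$, define

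$$
\kappa_m(\mathcal X)\triangleq\min_{\mathcal Y\subseteq\mathcal X,\ |\mathcal Y|\le m}\left(\frac{V(\mathcal X)}{V(\mathcal Y)}\right)^{1/d},
\qquad
\kappa(N,m)\triangleq\sup_{\mathcal X}\kappa_m(\mathcal X),
\tag{1}
$$

where the supremum runs over all finite sets satisfying (A1). The problem is to determine $\kappa(N,m)$.

The classical starting point is a largest simplex $\mathcal W$ with vertices in $\mathcal X$. By Cramer's rule, every pixel has barycentric coordinates in $[-1,1]$ with respect to $\mathcal W$. The points whose coordinates are all at most $1$ form a simplex of volume $d^d\,\mathrm{vol}(\mathcal W)$. Hence

$$
1\le\kappa(N,m)\le N-1. \tag{2}
$$

Data whose hull approximates a ball show that $\kappa(N,N)=N-1$.

## 3. PIXEL SELECTION ALGORITHM

For a simplex $\mathcal S$, let $s_1^{\mathcal S}(x),\dots,s_N^{\mathcal S}(x)$ be the barycentric coordinates of $x$. Define the *negative abundance mass*

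$$
\nu_{\mathcal S}(x)\triangleq\sum_{i=1}^N s_i^{\mathcal S}(x)_-=\frac12\Big(\sum_{i=1}^N|s_i^{\mathcal S}(x)|-1\Big). \tag{3}
$$

This convex function vanishes exactly on $\mathcal S$, and is the hinge penalty used in SISAL [21]. The algorithm rests on the following proposition, which is proved in the Appendix.

**Proposition 1.** *Assume (A1), and let $0<\delta\le1/2$. Suppose that simplices $\mathcal S_1,\dots,\mathcal S_Q$ satisfy*

$$
\frac1Q\sum_{q=1}^Q\nu_{\mathcal S_q}(x)\le\delta\qquad\text{for all }x\in\mathcal X. \tag{4}
$$

*Then*

$$
V(\mathcal X)^{1/d}\le C\left(1+\sqrt{\frac{N}{\ln(1/\delta)}}\right)\max_q\mathrm{vol}(\mathcal S_q)^{1/d}.
$$

It remains to achieve (4) with Craig simplices of small subsets. We first treat one weighting of the pixels, and then update the weights.

### 3.1. Sparsification of a Weighted Data Cloud

We use the following weakened form of a theorem of Reis and Rothvoss [16, Theorem 1].

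**(F1)** For every $B\in\mathbb R^{L\times N}$ and $0<\varepsilon\le1/2$, there is a non-negative diagonal matrix $D$ with at most $CN/\varepsilon^3$ nonzero entries such that
$$(1-\varepsilon)\|Bz\|_1\le\|DBz\|_1\le(1+\varepsilon)\|Bz\|_1\qquad\text{for all }z\in\mathbb R^N.$$

**Lemma 1.** *Let $\mu$ be a probability vector on $\mathcal X$, and let $0<\varepsilon\le1/2$. There is a set $\mathcal Z\subseteq\mathcal X$ of at most $CN/\varepsilon^3$ pixels such that every simplex $\mathcal S\supseteq\mathcal Z$ satisfies $\sum_x\mu_x\nu_{\mathcal S}(x)\le2\varepsilon$.*

*Proof:* Apply (F1) to the matrix with rows $\mu_x[x^T\ 1]$. This gives a set $\mathcal Z$ and weights $w_z\ge0$ such that every affine function $f$ satisfies

$$
(1-\varepsilon)\sum_x\mu_x|f(x)|\le\sum_{z\in\mathcal Z}w_z|f(z)|\le(1+\varepsilon)\sum_x\mu_x|f(x)|.
$$

The choice $f\equiv1$ gives $\sum_z w_z\le1+\varepsilon$. Now sum the left inequality over $f=s_1^{\mathcal S},\dots,s_N^{\mathcal S}$. Since $\sum_i|s_i^{\mathcal S}(z)|=1$ on $\mathcal Z$, identity (3) gives

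$$
1+2\sum_x\mu_x\nu_{\mathcal S}(x)\le\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon.\qquad\blacksquare
$$

### 3.2. Reweighting and Performance Analysis

The procedure is given in Table 1. Step 1 asks for a barycentric spanner in the sense of [22]. The vertices of $\mathcal W$ are one valid choice.

**Table 1.** Pseudo-code for pixel selection

| | |
|---|---|
| **Given** | Data $\mathcal X$ and budget $m$. Put $\delta=(N/m)^{1/6}$, $\varepsilon=\delta/6$ and $Q=\lceil3N\ln L/\delta\rceil$. |
| **Step 1.** | Find a set $\mathcal P$ of $N$ affinely independent pixels with respect to which all pixels have barycentric coordinates in $[-2,2]$. Give every pixel weight $1$. |
| **Step 2.** | For $q=1,\dots,Q$, do Steps 3–5. |
| **Step 3.** | Apply Lemma 1 to the normalized weights, and set $\mathcal Y_q=\mathcal P\cup\mathcal Z$. |
| **Step 4.** | Find a Craig simplex $\mathcal S_q$ of $\mathcal Y_q$. |
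| **Step 5.** | Multiply the weight of each pixel $x$ by $1+\nu_{\mathcal S_q}(x)/N$. |
| **Output** | A set $\mathcal Y_q$ with the largest $V(\mathcal Y_q)$. |

**Theorem 1.** *There is an absolute constant $C_0$ such that, under (A1) and for $m\ge C_0N$, the output $\mathcal Y$ of Table 1 has at most $m$ pixels and satisfies*

$$
\left(\frac{V(\mathcal X)}{V(\mathcal Y)}\right)^{1/d}\le C\left(1+\sqrt{\frac{N}{\ln(m/N)}}\right). \tag{5}
$$

*Proof:* For $C_0$ large enough we have $\delta\le1/2$ and $|\mathcal Y_q|\le N+CN\sqrt{m/N}\le m$.

Each pixel is an affine combination of the points of $\mathcal P\subseteq\mathcal S_q$, with coefficients of total absolute value at most $2N$. Thus $\sum_i|s_i^{\mathcal S_q}(x)|\le2N$, and so $0\le\nu_{\mathcal S_q}(x)\le N$.

By Lemma 1, each round multiplies the total weight by at most $1+\delta/(3N)$. Since $1+u\ge2^u$ on $[0,1]$, comparing the final weight of a pixel $x$ with the total weight gives

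$$
2^{\sum_q\nu_{\mathcal S_q}(x)/N}\le L\,e^{Q\delta/(3N)}.
$$

Taking logarithms,

$$
\frac1Q\sum_q\nu_{\mathcal S_q}(x)\le\frac1{\ln2}\left(\frac{N\ln L}{Q}+\frac\delta3\right)\le\frac{2\delta}{3\ln2}\le\delta.
$$

Proposition 1 now yields (5). $\blacksquare$

**Remark 1.** With an extra factor $\ln N$ in the number of nonzero entries, (F1) follows from the earlier results [14] and [15, Theorem 1.1], and is achieved by Lewis-weight sampling. That version proves Theorem 1 for $m\ge C_0N\ln^2N$. Together with (2) for bounded $N$, it covers $m=N(N-1)$. The preprint [16] is needed only for smaller budgets.

**Remark 2.** For $m=N(N-1)\ge C_0N$, Table 1 solves $O(N^{7/6}\ln L)$ Craig problems, each on at most $N(N-1)$ pixels. We do not claim that these smaller problems can be solved in polynomial time.

## 4. A MATCHING LOWER BOUND

We use two known facts.

**(F2)** [19, 20] If $m\ge j$ and $y_1,\dots,y_m$ lie in the unit ball of $\mathbb R^j$, then
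$$\mathrm{vol}(\mathrm{conv}\{\pm y_l\})^{1/j}\le C\sqrt{\ln(em/j)}\,/\,j.$$
Comparison with the volume of a ball shows that some unit vector $u$ satisfies $\max_l|u^Ty_l|\le C\sqrt{\ln(em/j)/j}$.

**(F3)** [2, Theorem 2] Assume (A2). If the convex hull of the abundance vectors contains $\{s\in\mathcal T_e:\|s\|\le\gamma\}$ for some $\gamma>1/\sqrt{N-1}$, then $\mathrm{conv}\{\alpha_1,\dots,\alpha_N\}$ is the unique Craig simplex.

**Theorem 2.** *For every $N\ge3$ there is a finite data set satisfying (A1)–(A2) whose unique Craig simplex is the true endmember simplex, and for which*

$$
\kappa_m(\mathcal X)\ge c\sqrt{\frac{N}{\ln(em/N)}}\qquad\text{for all }m\ge N.
$$

*Proof:* Put $\rho=1/\sqrt{N-2}$ and fix $\gamma\in(1/\sqrt{N-1},\rho)$. Choose a polytope in $\mathbb R^N$ that lies between the origin-centered balls of radii $\gamma$ and $\rho$. Take the vertices of its intersection with $\mathcal T_e$ as the abundance vectors. Then (A1) holds and (F3) applies.

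Volume ratios are affine invariant, so we work in abundance coordinates. There,

$$
V(\mathcal X)^{1/d}=(\sqrt N/d!)^{1/d}\ge1/d.
$$

Move the origin to the centroid of $\mathcal T_e$. Every pixel then has norm at most $\sqrt{\rho^2-1/N}\le\sqrt6/N$.

Let $|\mathcal Y|\le m$. Choose orthonormal vectors $u_d,u_{d-1},\dots,u_1$ in $\mathbf 1^\perp$ as follows. Project $\mathcal Y$ onto the $j$-dimensional orthogonal complement of the vectors already chosen, and obtain $u_j$ from (F2). Then $\mathcal Y$ lies in a box with half-widths

$$
\frac CN\sqrt{\frac{\ln(em/j)}{j}},\qquad j=1,\dots,d.
$$

Because $d!\ge(d/e)^d$, the arithmetic mean of the numbers $\ln(em/j)$ is at most $\ln(em/d)+1\le3\ln(em/N)$. The same bound holds for their geometric mean. The geometric mean of the numbers $1/j$ is at most $e/d$. Finally, a box lies in a simplex of $d^d/d!\le e^d$ times its volume. Therefore

$$
V(\mathcal Y)^{1/d}\le\frac CN\sqrt{\frac{\ln(em/N)}{N}},
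$$

which proves the claim. $\blacksquare$

Theorems 1 and 2, together with (2), answer the question of Section 1. Below, $\asymp$ denotes equality up to absolute constant factors.

**Corollary 1.** *For all $N\ge3$ and $m\ge C_0N$,*

$$
\kappa(N,m)\asymp1+\sqrt{\frac{N}{\ln(m/N)}}.
$$

*Moreover, $\kappa(N,N(N-1))\asymp\sqrt{N/\ln N}$ for all $N\ge3$.*

**Remark 3.** Theorem 2 does not conflict with the asymptotic analysis in [3, 4]. For fixed $N$, Dirichlet sampling eventually produces nearly pure pixels, and then even $\kappa_N(\mathcal X)$ tends to $1$. Also, a few pixels may span the correct hyperplanes while fitting inside a much smaller simplex. Theorem 2 limits their ability to certify minimality.

## 5. CONCLUSIONS

We have determined, up to absolute constant factors in linear size, how much of Craig's volume can be certified in the worst case by $m\ge C_0N$ pixels.

- A budget linear in $N$ already reduces the loss from $N-1$ to order $\sqrt N$.
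- The HyperCSI budget of $N(N-1)$ pixels, optimally spent, reduces it to order $\sqrt{N/\ln N}$.
- A bounded loss requires exponentially many pixels, even on some noiseless identifiable data, and exponentially many always suffice.

The constants have not been optimized. The order of the loss for $N<m<C_0N$ is not determined here.

## 6. APPENDIX: PROOF OF PROPOSITION 1

Let $\mathcal K=\mathrm{conv}\,\mathcal X$, and let $\lambda$ be the uniform probability measure on $\mathcal K$. By convexity, (4) holds at every $x\in\mathcal K$. Put

$$
R\triangleq\left(\frac{V(\mathcal X)}{\max_q\mathrm{vol}(\mathcal S_q)}\right)^{1/d},
\qquad
k\triangleq\left\lceil\frac{64(d+5)}{\log_2(1/\delta)}\right\rceil. \tag{6}
$$

It suffices to prove $R\le C\sqrt k$.

The plan is as follows. Minimality of Craig's simplex limits the volume spanned by the gradients of affine functions that are non-negative on $\mathcal K$ (Lemma 2). If $R$ is large, the simplices $\mathcal S_q$ supply functions with long, well-separated gradients that are nearly non-negative on average (Lemma 3). We convert these into non-negative functions, in one way when they are few (Lemma 4) and in another when they are many (Lemmas 5 and 6).

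### 6.1. A Consequence of Minimality

By affine invariance, we may identify the data space with $\mathcal H=\{x\in\mathbb R^N:\mathbf 1^Tx=N\}$ in such a way that $\mathcal S^\star=\{x\in\mathcal H:x\succeq0\}$ is a Craig simplex of $\mathcal X$. Each affine function on $\mathcal H$ equals $g(x)=w^Tx$ for a unique $w\in\mathbb R^N$. Its gradient $\nabla g$ is the orthogonal projection of $w$ onto $\mathbf 1^\perp$.

For a simplex $\mathcal S\subset\mathcal H$, put $\phi_i=Ns_i^{\mathcal S}$. Let $\Phi$ be the matrix whose rows are the coefficient vectors of the $\phi_i$. Then $\mathbf 1^T\Phi=\mathbf 1^T$, and $\Phi$ maps $\mathcal S$ onto $\mathcal S^\star$. Conversely, every invertible $\Phi$ with $\mathbf 1^T\Phi=\mathbf 1^T$ arises from a simplex in this way. Since $G(\nabla x_1,\dots,\nabla x_d)=1/\sqrt N$, we have

$$
\frac{V(\mathcal X)}{\mathrm{vol}(\mathcal S)}=|\det\Phi|=\sqrt N\,G(\nabla\phi_1,\dots,\nabla\phi_d). \tag{7}
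$$

**Lemma 2.** *If $1\le r\le d$ and the affine functions $g_1,\dots,g_r$ are non-negative on $\mathcal K$, then*

$$
G(\nabla g_1,\dots,\nabla g_r)\le\left(\frac{e^3N}{r}\right)^{r/2}\max_{\mathcal K}\prod_{j=1}^rg_j.
$$

*Proof:* First take $N$ affine functions $g_1,\dots,g_N$ that are non-negative on $\mathcal K$, with coefficient matrix $W$. We claim that

$$
|\det W|\le\max_{\mathcal K}\prod_{i=1}^Ng_i. \tag{8}
$$

We may assume that $W$ is invertible, so the maximum is positive. Let $z$ attain it, and rescale the functions so that $g_i(z)=1$ for all $i$. First-order optimality at $z$ gives $g_0\triangleq N-\sum_ig_i\ge0$ on $\mathcal K$.

Write $g_0=\sum_ib_ig_i$. Evaluating at $z$ gives $\sum_ib_i=0$, so some $b_j\ge0$. Replace $g_j$ by $g_j+g_0$. The new functions are non-negative on $\mathcal K$, sum to $N$, and have determinant $(1+b_j)\det W\ne0$. They therefore define a data-enclosing simplex, and (7) gives $(1+b_j)|\det W|\le1$. This proves (8).

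Now append any $N-r$ of the coordinate functions $x_i$ to the given $g_1,\dots,g_r$. On $\mathcal S^\star$, the product of the appended functions is at most $(N/(N-r))^{N-r}\le e^r$. By (8), every $r\times r$ minor of the coefficient matrix of $g_1,\dots,g_r$ has absolute value at most $e^r\max_{\mathcal K}\prod_jg_j$. There are at most $(eN/r)^r$ such minors. The Cauchy–Binet formula finishes the proof, because orthogonal projection does not increase $G$. $\blacksquare$

### 6.2. Extraction of Well-Separated Gradients

**Lemma 3.** *There are an integer $t\in[1,d]$ and a random family $(f_1,\dots,f_t)$ of affine functions, taking finitely many values, with the following properties.*

*(i) For every $x\in\mathcal K$,*
$$\frac1t\sum_j\mathbb E|f_j(x)|\le1\qquad\text{and}\qquad\frac1t\sum_j\mathbb E\,f_j(x)_-\le\delta.$$

*(ii) In every realization, each $\nabla f_j$ is at distance at least $\tau\triangleq cR(N/t)^2$ from the span of the other gradients.*

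*Proof:* Choose $\mathcal S$ uniformly from $\mathcal S_1,\dots,\mathcal S_Q$, with associated functions $\phi_i$. Put $\tau_r=\frac12e^{-4}R(d/r)^4$ for $1\le r\le d$. By (7) and $d^d/d!<e^d$,

$$
G(\nabla\phi_1,\dots,\nabla\phi_d)\ge R^d/\sqrt N\ge(R/2)^d>\tau_1\cdots\tau_d.
$$

Choose $J\subseteq\{1,\dots,d\}$ to maximize $G(\nabla\phi_j:j\in J)/(\tau_1\cdots\tau_{|J|})$. The maximum exceeds $1$, so $J\ne\emptyset$. Comparing $J$ with $J\setminus\{j\}$ shows that each $\nabla\phi_j$, $j\in J$, is at distance at least $\tau_{|J|}$ from the span of the others indexed by $J$.

The numbers $t/(2N)$, taken over the powers of two $t\le d$, sum to less than $1$. So for one such $t$, the event $t\le|J|<2t$ has probability at least $t/(2N)$. Condition on this event, keep any $t$ of the functions indexed by $J$, and multiply them by $t^2/(4N^2)$. Call the results $f_1,\dots,f_t$.

By (3) and (4), before conditioning we have

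$$
\frac1N\sum_i\mathbb E|\phi_i(x)|\le1+2\delta\le2,
\qquad
\frac1N\sum_i\mathbb E\,\phi_i(x)_-\le\delta.
$$

Conditioning increases these averages by a factor of at most $2N/t$, and averaging over only $t$ functions costs at most another $N/t$. The rescaling therefore gives (i). The distances in (ii) are at least

$$
\tfrac12e^{-4}R\Big(\frac d{2t}\Big)^4\frac{t^2}{4N^2}\ge cR(N/t)^2.\qquad\blacksquare
$$

### 6.3. The Case of Few Functions

Here we use two published inequalities.

**(F4)** (Rogers–Shephard [23]) Let $\mathcal K$ be a $d$-dimensional convex body and $U$ a $t$-dimensional subspace. The volume of the orthogonal projection of $\mathcal K$ onto $U$, multiplied by the volume of any section of $\mathcal K$ parallel to $U^\perp$, is at most $\binom dt\mathrm{vol}(\mathcal K)$.

**(F5)** (Galicer–Merzbacher–Pinasco [13, Theorem 1.2]) Every convex body in $\mathbb R^t$ lies in a simplex of at most $(C\sqrt t)^t$ times its volume.

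**Lemma 4.** *In Lemma 3, $\tau\le C\sqrt t\,(N/t)^{3/2}$.*

*Proof:* By (i), some realization satisfies $\sum_j\int|f_j|\,d\lambda\le t$. By (ii), the affine map $\Psi=(f_1,\dots,f_t):\mathcal H\to\mathbb R^t$ is onto, and $G(\nabla f_1,\dots,\nabla f_t)\ge\tau^t$.

By Markov's inequality, the image of $\lambda$ under $\Psi$ gives mass at least $1/2$ to $\{y:\|y\|_1\le2t\}$. This set has volume $(4t)^t/t!\le(4e)^t$. So the density of the image measure has supremum at least $\frac12(4e)^{-t}$. By (F4), this supremum multiplied by $\mathrm{vol}(\Psi\mathcal K)$ is at most $\binom dt$. Hence $\mathrm{vol}(\Psi\mathcal K)\le(CN/t)^t$.

By (F5), $\Psi\mathcal K$ lies in a simplex $\Sigma$ with $\mathrm{vol}(\Sigma)^{1/t}\le C\sqrt t\,N/t$. Let $\beta_1,\dots,\beta_t$ be $t$ of its barycentric coordinate functions, and put $g_j=t\,\beta_j\circ\Psi$. On $\mathcal K$, these functions are non-negative and have sum at most $t$, so their product is at most $1$. Also,

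$$
G(\nabla g_1,\dots,\nabla g_t)=\frac{t^t}{t!\,\mathrm{vol}(\Sigma)}\,G(\nabla f_1,\dots,\nabla f_t)\ge\frac{\tau^t}{\mathrm{vol}(\Sigma)}.
$$

Lemma 2 now gives the claim. $\blacksquare$

### 6.4. The Case of Many Functions

Throughout this subsection, assume $t\ge16k$. Then $k<d+5$, so (6) forces $\delta\le2^{-64}$. Let $a$ be a uniformly chosen member of the random family in Lemma 3. By (i),

$$
\mathbb E|a(x)|\le1,\qquad\Pr\{a(x)\le-1\}\le\delta\qquad\text{for all }x\in\mathcal K. \tag{9}
$$

Moreover, every subspace $F\subseteq\mathbf 1^\perp$ with $\dim F\le t/8$ satisfies

$$
\Pr\{\mathrm{dist}(\nabla a,F)<\tau/2\}\le1/4. \tag{10}
$$

To prove (10), fix a realization of the family, and let $v_1,\dots,v_p$ be those of its gradients that lie at distance less than $\tau/2$ from $F$. By (ii), the dual basis $v_1^*,\dots,v_p^*$ in their span has norms at most $1/\tau$. The matrix $P=\sum_jv_jv_j^{*T}$ is the orthogonal projector onto that span. Writing $P_F$ for the orthogonal projector onto $F$, we get

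$$
p-\dim F\le\mathrm{tr}\big((I-P_F)P\big)=\sum_jv_j^{*T}(I-P_F)v_j\le p/2.
$$

Thus $p\le2\dim F\le t/4$, as required.

**Lemma 5.** *Assume $t\ge16k$. Let $U\subseteq\mathbf 1^\perp$ be a subspace with $\dim U\le t/16$, and let $x_0\in\mathcal K$. There is an affine function $g$ such that*

$$
g\ge0\ \text{on }\mathcal K,\qquad g(x_0)\le702,\qquad\mathrm{dist}(\nabla g,U)\ge\frac{\tau}{2\sqrt k}.
$$

*Proof:* Draw independent copies $a_1,\dots,a_k$ of $a$. Call an index $j$ *far* if $\nabla a_j$ is at distance at least $\tau/2$ from $U+\mathrm{span}\{\nabla a_l:l\ne j\}$. Let $\mathcal B$ be the set of $x\in\mathcal K$ at which $a_j(x)\le-1$ for at least $k/32$ indices. Consider three events.

- **E1:** $\frac1k\sum_j\int|a_j|\,d\lambda\le10$ and $\frac1k\sum_j|a_j(x_0)|\le10$.
- **E2:** $\lambda(\mathcal B)<2^{-d-1}$.
- **E3:** At least $k/2$ indices are far.

By (9) and Markov's inequality, E1 fails with probability at most $1/5$. For each fixed $x\in\mathcal K$, (9) and (6) give

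$$
\Pr\{x\in\mathcal B\}\le2^k\delta^{k/32}\le\delta^{k/64}\le2^{-d-5},
$$

so E2 fails with probability at most $1/16$. By independence and (10), the expected number of indices that are not far is at most $k/4$, so E3 fails with probability at most $1/2$. These three bounds sum to less than $1$. Fix an outcome in which all three events hold.

*Step 1: at every $x\in\mathcal K$, fewer than $k/16$ indices satisfy $a_j(x)<-642$.* By E1, the set

$$
\mathcal K'=\Big\{y\in\mathcal K:\frac1k\sum_j|a_j(y)|\le20\Big\}
$$

has $\lambda(\mathcal K')\ge1/2$. At each $y\in\mathcal K'$, at most $k/32$ indices satisfy $a_j(y)>640$. Suppose the assertion fails at $x$. Then for every $y\in\mathcal K'$, at least $k/32$ indices satisfy $a_j((x+y)/2)\le-1$. Hence $\mathcal B$ contains $(x+\mathcal K')/2$, which has measure at least $2^{-d-1}$. This contradicts E2.

*Step 2: a subfamily whose gradients cannot cancel.* The following sign argument is familiar from restricted invertibility [24]. For each far $j$ there is a vector $u_j\perp U$ with

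$$
\|u_j\|\le2/\tau,\qquad u_j^T\nabla a_j=1,\qquad u_j^T\nabla a_l=0\quad(l\ne j).
$$

Averaging the squared norm over all signs shows that some signed sum $u=\sum_{j\text{ far}}\pm u_j$ has $\|u\|\le2\sqrt k/\tau$. After reversing all signs if necessary, E3 shows that the set $J$ of indices with a plus sign has $|J|\ge k/4$. We have $u\perp U$, and $u^T\nabla a_j=1$ for all $j\in J$.

*Step 3: choice of weights.* Let $\Theta$ be the set of probability vectors on $J$ whose entries are at most $6/k$. By Step 1, at each $x\in\mathcal K$ at least $k/4-k/16\ge k/6$ indices in $J$ satisfy $a_j(x)\ge-642$. The uniform distribution on those indices belongs to $\Theta$. Therefore

$$
\min_{x\in\mathcal K}\max_{\theta\in\Theta}\sum_{j\in J}\theta_ja_j(x)\ge-642.
$$

Both sets are compact and convex, and the objective is affine in each variable. By the minimax theorem, a single $\theta\in\Theta$ makes

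$$
g\triangleq642+\sum_{j\in J}\theta_ja_j
$$

non-negative on $\mathcal K$. By E1, $g(x_0)\le642+60$. By Step 2, $u^T\nabla g=1$, so $\mathrm{dist}(\nabla g,U)\ge1/\|u\|\ge\tau/(2\sqrt k)$. $\blacksquare$

**Lemma 6.** *If $t\ge16k$, then $\tau\le C\sqrt k\,(N/t)^{3/2}$.*

*Proof:* Let $r=\lfloor t/16\rfloor\ge t/32$. Construct $g_1,\dots,g_r$ successively by Lemma 5. At stage $j$, let $U$ be the span of the earlier gradients, and let $x_0$ be the barycenter of the measure $g_1\cdots g_{j-1}\,d\lambda$. This measure is nonzero, because each earlier function is non-constant and non-negative on $\mathcal K$. Since $g_j$ is affine,

$$
\int g_1\cdots g_j\,d\lambda=g_j(x_0)\int g_1\cdots g_{j-1}\,d\lambda.
$$

After $r$ stages we obtain

$$
\int\prod_{j=1}^rg_j\,d\lambda\le702^r,
\qquad
G(\nabla g_1,\dots,\nabla g_r)\ge\left(\frac{\tau}{2\sqrt k}\right)^r. \tag{11}
$$

Let $z$ maximize $\prod_jg_j$ on $\mathcal K$, and put $\eta=r/(d+r)$. The set $\eta z+(1-\eta)\mathcal K$ has measure $(1-\eta)^d\ge e^{-r}$. On this set, $g_j\ge\eta g_j(z)$ for every $j$. Hence

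$$
\max_{\mathcal K}\prod_jg_j\le(702e/\eta)^r\le(CN/r)^r.
$$

Substituting this bound and (11) into Lemma 2 gives $\tau\le C\sqrt k\,(N/r)^{3/2}$. The claim follows from $r\ge t/32$. $\blacksquare$

### 6.5. Completion of the Proof

Apply Lemma 4 if $t<16k$, and Lemma 6 otherwise. In both cases,

$$
cR(N/t)^2=\tau\le C\sqrt k\,(N/t)^{3/2}.
$$

Since $t<N$, we conclude that

$$
R\le C\sqrt k\le C\left(1+\sqrt{\frac{N}{\ln(1/\delta)}}\right).
$$

This proves Proposition 1. $\blacksquare$
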